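# A randomized $\tilde O(mn)$ algorithm for packing arborescences, with an application to security games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Arborescence Game* a defender chooses an arborescence of a rooted digraph and an attacker chooses an arc. An optimal mixed strategy for the defender comes from a maximum packing of arborescences in a capacitated digraph, the object of Edmonds' branching theorem. For a simple digraph with $n$ vertices, $m$ arcs and real capacities, the algorithm of Gabow and Manu finds such a packing in $O(n^3m\log(n^2/m))$ time. We give a strongly polynomial Las Vegas algorithm that takes $O(mn\log^7 n)$ expected arithmetic operations. The packing has at most $m+2n$ arborescences, and its weights are integers if the capacities are. For $m\ge 2n$ this bound is optimal up to the logarithmic factor among algorithms that list each arborescence arc by arc. It follows that both optimal strategies of the game can be computed within the same bound once the payoff is known. A point of the spanning tree polytope can also be written as a convex combination of trees within this bound.

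## 1 Introduction

Let $D=(V,\mathcal A)$ be a digraph with a root $r$. The *Arborescence Game* has two players, who move simultaneously. The *defender* chooses a spanning arborescence rooted at $r$, and the *attacker* chooses an arc $a$ at a cost $c(a)$. If $a$ belongs to the arborescence, the defender is detected with probability $p(a)>0$. The attacker maximizes the detection probability minus the cost, and the defender minimizes it. This is one of the security games on matroids studied by Szeszlér [20]. Baïou and Barahona [1] solved it in $O(nm^3\log(n^2/m)\log m)$ time. They obtain the payoff from a ratio problem and the defender's strategy from a packing problem. Their algorithm for the game on spanning trees also ends with a packing problem.

Given capacities $u\ge0$, a *packing* assigns nonnegative weights to arborescences so that those containing an arc $a$ have total weight at most $u(a)$. Its *value* is the sum of the weights. Edmonds [7] proved that the maximum value equals the minimum capacity of a rooted cut. Hao and Orlin [14] compute this number in $O(mn\log(n^2/m))$ time, but constructing the packing has been much more expensive.

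Gabow and Manu [11] need $O(n^3m\log(n^2/m))$ time for real capacities. For integer capacities at most $U$, they find an integral packing in $O(\min\{n,\log(nU)\}\,n^2m\log(n^2/m))$ time. Lee and Leston-Rey [16] use $m+2n$ minimum cut computations. For polynomially bounded integer capacities each of these now takes $m^{1+o(1)}$ time [8], which leads to $m^{2+o(1)}$ in total. Unit capacities were treated in [3], and recently in almost-linear time [21]. When arcs are replaced by parallel copies, these last two algorithms are only pseudo-polynomial.

Here we show that the packing can be constructed within a polylogarithmic factor of the Hao–Orlin bound for its value.

**Theorem 1** *For a simple digraph with $n$ vertices, $m$ arcs and nonnegative real capacities, a maximum packing of arborescences can be found by a Las Vegas algorithm with $O(mn\log^7n)$ expected arithmetic operations and comparisons. The packing has at most $m+2n$ arborescences. If the capacities are integers, so are the weights. If they are rational, all numbers computed have polynomial size.*

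For $m\ge 2n$ there are instances in which every maximum packing contains $\Omega(mn)$ arcs, counted with repetition (Proposition 14). So only the logarithmic factor can be improved, as long as the arborescences are listed. Unlike the algorithm of [11], ours is randomized, and it may use more than $m$ arborescences. For the game we obtain the following.

**Theorem 2** *Given the payoff of the Arborescence Game on a simple digraph, optimal strategies for both players can be found in $O(mn\log^7n)$ expected time. Suppose that the numbers $1/p(a)$ and $c(a)/p(a)$ are fractions with a common denominator, and that this denominator and all numerators have absolute value at most $U$. Then the whole game can be solved in $O(mn(\log^7n+\log n\log U))$ expected time. For arbitrary real data it can be solved in $O(m^2n\log^2n+mn\log^7n)$ expected time.*

We grow arborescences one arc at a time, as in Lovász's proof of Edmonds' theorem [17], and we keep a laminar family of tight sets, as in [11]. The difficulty is that up to $n-2$ tight sets have to be discovered, and we can afford about one minimum cut computation in total. The algorithm therefore proceeds without checking the cut condition, and goes back when a violation is found. A tight set that splits off $h$ nodes counts as $h$ units of progress, out of $O(n\log n)$. We show that a violation by such a set can be detected in $\tilde O(mh)$ time, and that it is enough to look for one after every $h$ units of progress.

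The detection uses the sparsification and centroid method of Cen et al. [4]. We replace their maximum flows by a preflow computation whose labels are bounded by $O(h)$, and which is still exact on the sets that matter. We also adapt a data structure of Łącki [15].

Section 2 contains the notation and the results that we use. Section 3 describes how a packing is built, and Section 4 schedules the checks and proves Theorem 1. Section 5 deals with the detection of violated sets. Section 6 returns to the games. The data structure is in the Appendix.

## 2 Preliminaries

We assume that $D$ has no loops, no parallel arcs and no arcs entering $r$. We also assume that every vertex is reachable from $r$ by arcs of positive capacity, so $m\ge n-1\ge1$. An *arborescence* is always spanning and rooted at $r$. For $X\subseteq V$, let $\delta^-(X)$ be the set of arcs entering $X$, and let $\rho(X)=u(\delta^-(X))$. Two sets *cross* if they intersect and neither contains the other.

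Time is the number of arithmetic operations and comparisons. Tossing a coin of given bias counts as one operation, since it can be simulated with a constant expected number of fair bits.

We need two classical results. The first is due to Edmonds [7], see also [19].

**Theorem 3** *The maximum value of a packing is $k=\min\{\rho(X):\emptyset\ne X\subseteq V-r\}$.*

We compute $k$ at the outset with the algorithm of [14]. The second result is Edmonds' algorithm for optimum branchings [6], implemented as in [10].

**Theorem 4** *For nonnegative arc lengths, one can find in $O(m\log n)$ time a shortest arborescence $B$, a laminar family of subsets of $V-r$, and numbers $z_Y\ge 0$ for its members $Y$, with the following properties. The sum of all $z_Y$ is the length of $B$. For each arc $a$, the sum of $z_Y$ over the members that $a$ enters is at most the length of $a$.*

## 3 Building a packing

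We look for an arborescence $A(\theta)$ for each $\theta\in(0,k]$, so that each arc $a$ is used on a set of values $\theta$ of measure at most $u(a)$. If $A(\theta)$ changes finitely often, this is a packing of value $k$.

### 3.1 Demands and slacks

The arborescences are built from $\theta=k$ downwards. Each vertex $w\ne r$ has a *demand* $d(w)$, meaning that its entering arc has been chosen exactly for $\theta\in(d(w),k]$. Initially $d(w)=k$, and always $d(r)=0$. From now on $u$ and $\rho$ refer to the capacity not yet used. For nonempty $X\subseteq V$ define
$$d_{\min}(X)=\min_{v\in X}d(v),\qquad \sigma(X)=\rho(X)-d_{\min}(X).$$
We call $\sigma(X)$ the *slack* of $X$. The set is *tight* if $\sigma(X)=0$ and *violated* if $\sigma(X)<0$. Initially no set is violated, and a set containing $r$ is never violated.

The function $\rho$ is submodular. For intersecting $X,Y$ we also have $d_{\min}(X\cap Y)+d_{\min}(X\cup Y)\ge d_{\min}(X)+d_{\min}(Y)$. Therefore
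$$\sigma(X\cap Y)+\sigma(X\cup Y)\le\sigma(X)+\sigma(Y)\quad\text{if }X\cap Y\neq\emptyset. \tag{1}$$

Let $K=\max_v d(v)$. If $K>0$, put $S=\{v:d(v)<K\}$ and $K'=\max_{v\in S}d(v)$. Take an arc $a=(v,w)$ with $v\in S$ and $w\notin S$, and a number $\alpha$ with $0\le\alpha\le\min\{u(a),K-K'\}$. A *transfer* of $\alpha$ along $a$ puts $a$ in $A(\theta)$ for $\theta\in(K-\alpha,K]$, and subtracts $\alpha$ from $u(a)$ and from $d(w)$. For these $\theta$ the vertex $v$ has already been reached, so the arcs chosen for each $\theta$ always form a tree directed away from $r$.

We say that $a$ is *wasteful* for $X$ if $a$ enters $X$ and $X\cap S\ne\emptyset$.

**Lemma 5** *A transfer of $\alpha$ along $a$ decreases $\sigma(X)$ by $\alpha$ if $a$ is wasteful for $X$. It leaves $\sigma(X)$ unchanged otherwise.*

*Proof.* Nothing changes if $w\notin X$, so let $w\in X$. If $X$ meets $S$, then $d_{\min}(X)\le K'\le K-\alpha$ is unchanged, and $\rho(X)$ decreases by $\alpha$ exactly when $a$ enters $X$. If $X$ does not meet $S$, then $a$ enters $X$, and both $\rho(X)$ and $d_{\min}(X)$ decrease by $\alpha$. □

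No arc is wasteful for a singleton. The slack of a singleton will never change, so singletons are never violated.

### 3.2 Blocks

We keep a laminar family $\mathcal L$ of tight sets, initially $\{V\}$. Its other members will have at least two vertices and will not contain $r$. A *node* is a singleton or a member of $\mathcal L-\{V\}$. The *children* of $L\in\mathcal L$ are the maximal nodes properly contained in $L$, and they form the *block* of $L$. We identify a set of children with its union.

A *block set* is a set $X\notin\mathcal L$ with $|X|\ge2$ that crosses no member of $\mathcal L$. It consists of $n_{\rm in}(X)\ge2$ children of some $L$, and it misses $n_{\rm out}(X)\ge1$ children of $L$. Its *gain* is
$$g(X)=\min\{n_{\rm in}(X)-1,\ n_{\rm out}(X)\}\ge1 .$$
A *witness* is a violated block set. Every violated set that crosses no member of $\mathcal L$ is a witness. Let $\gamma$ be the least gain of a witness, with $\gamma=\infty$ if there is none.

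An *insertion* adds to $\mathcal L$ a tight block set that does not contain $r$. There can be at most $n-2$ insertions. A set that is a block set after an insertion was also a block set before it.

**Lemma 6** *An insertion does not increase $\gamma$.*

*Proof.* Let $Y$ be the inserted set and let $X$ be a witness before the insertion. If $X$ does not cross $Y$, it remains a witness, and neither $n_{\rm in}(X)$ nor $n_{\rm out}(X)$ increases.

Otherwise $X$ and $Y$ lie in the same block. By (1), one of $X\cap Y$ and $X\cup Y$ is violated. Call it $X'$. It crosses no member of the new family, so it is a witness. In both cases the new values $n_{\rm in}(X')$ and $n_{\rm out}(X')$ are at most the old values $n_{\rm in}(X)$ and $n_{\rm out}(X)$. □

**Lemma 7** *In any sequence of insertions, the gains of the inserted sets add up to at most $n\log_2n$.*

*Proof.* Give a block with $N$ children $N-1$ tokens, so that there are $n-1$ tokens at the start. Inserting $X$ splits the tokens of a block into groups of sizes $n_{\rm in}(X)-1$ and $n_{\rm out}(X)$. The gain is the size of the smaller group. A token can be in the smaller group at most $\log_2n$ times. □

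### 3.3 Passes and phases

Let $H$ be the following digraph on the nodes. For each arc of $D$ with positive capacity, take the smallest $L\in\mathcal L$ containing both of its ends, and join the two children of $L$ that contain them. Thus $H$ has at most $2n$ nodes and $m$ arcs, and no arc joins different blocks. The next lemma is proved in the Appendix.

**Lemma 8** *There is a data structure for $H$ that handles the deletion of an arc in $O(1)$ time and an insertion in $O(m)$ time. It has a repair operation, called a* lift*, that takes $O(m)$ time, and it can tell in $O(1)$ time whether a lift is pending. In any sequence of operations the lifts take $O(mn)$ time in total.*

*When no lift is pending, it produces in $O(n)$ time a subgraph $F$ of $H$ with $O(n)$ arcs and the following property. If no arc of $F$ enters a nonempty set $Z$ of nodes, then $Z$ has a nonempty subset that no arc of $H$ enters. This subset can be found in $O(m)$ time.*

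**Lemma 9** *Suppose that $K>0$ and no lift is pending. Then we can find either a witness in $O(m)$ time, or in $O(n)$ time a list of arcs of positive capacity with the following property. Starting from $S'=S$, each arc in turn goes from $S'$ to a vertex outside $S'$, and enters no member of $\mathcal L$ that meets $S'$. Its head is then added to $S'$, and at the end $S'=V$.*

*Proof.* Call a node *full* if it is contained in $S'$, and *empty* if it is disjoint from $S'$. While some arc of $F$ goes from a full node to an empty one, append the corresponding arc of $D$ to the list and add its head to $S'$. Every member of $\mathcal L$ entered by this arc lies inside the empty node, as required. Each node changes status at most twice, and each arc of $F$ needs to be examined only once after its tail becomes full. So this takes $O(n)$ time.

Suppose that we stop with $S'\ne V$. Let $L$ be a minimal member of $\mathcal L$ that meets both $S'$ and $V\setminus S'$. Each of its children is full or empty, and no arc of $F$ enters the set of empty children. Lemma 8 gives a nonempty set $X$ of empty children such that every arc of positive capacity entering $X$ also enters $L$. We have $d_{\min}(X)=K$.

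If $L$ meets $S$, then $\rho(X)\le\rho(L)=d_{\min}(L)<K$. Otherwise some arc of the list enters $L$. It has positive capacity and its head is not in $X$, so $\rho(X)<\rho(L)=K$. In both cases $X$ is a witness. □

A *configuration* consists of $u$, $d$, $\mathcal L$, the data structure, a list of arcs (initially empty), and a number $\ell$ (initially $k$). It is *terminal* if $K=0$. In a non-terminal configuration, the *default move* is the first of the following that applies.

1. If the list is not empty, remove its first arc $a$ and transfer $\min\{u(a),\,K-\max\{K',\ell\}\}$ along it. Delete $a$ from $H$ if its capacity becomes zero.
2. If a lift is pending, perform it.
3. Apply Lemma 9. If it returns a witness, we are *stuck*. Otherwise its list starts a new *pass*. If moreover $K=\ell$, this move also starts a new *phase*, as follows.

At the start of a phase all demands other than $d(r)$ equal $K$, so the list is an arborescence $A$. Put
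$$\eta=\max\{0,\ K-\min_{a\in A}u(a)\}<K .$$
If $2\eta<K$ we take a *shortcut*. We set $A(\theta)=A$ for $\theta\in(2\eta,K]$, and we subtract $K-2\eta$ from the capacities in $A$ and from the demands of $V-r$. In either case we then set $\ell=\eta$. The purpose of phases is to keep all positive demands within a factor of two of each other.

Instead of a move of type 1 we also allow a *correction*. This is a transfer of a smaller amount along the same arc, followed by an insertion, after which the rest of the list is discarded. We count it as two moves. A *history* is a sequence of default moves and corrections that starts from the initial configuration.

### 3.4 Analysis of a history

A history may pass through configurations with violated sets. The following lemma holds for these histories too.

**Lemma 10** *Every history has the following properties.*

*(a) We always have $\ell\le d(v)\le2\ell$ for $v\neq r$, and the members of $\mathcal L$ are tight. No slack ever increases, only a transfer can make a set violated, and $\gamma$ never increases.*

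*(b) The default moves take $O(mn)$ time in total.*

*(c) If the history ends in a terminal configuration, it yields a packing of value $k$ with at most $m+2n$ arborescences.*

*Proof.* (a) After the start of a phase we have $K\le2\ell$, and no transfer takes a demand below $\ell$. Default transfers have positive amounts, so during a pass $S$ follows the set $S'$ of Lemma 9. Hence no transfer is wasteful for a member of $\mathcal L$.

Consider a shortcut and a set $X\not\ni r$ entered by $j\ge1$ arcs of $A$. Its slack decreases by $(j-1)(K-2\eta)$. We have $j=1$ for singletons and for members of $\mathcal L$. If $j\ge2$, then after the shortcut $\rho(X)\ge j\eta\ge2\eta=d_{\min}(X)$, so $X$ is not violated. The slack of a set containing $r$ is $\rho(X)$, which does not increase. The remaining claims follow from Lemmas 5 and 6.

(b) Suppose that $\eta>0$ and that the first pass of the phase has no correction. When this pass begins, after the shortcut if there is one, the least capacity in $A$ is exactly $K-\ell$. So all its transfers have amount $K-\ell$, an arc is exhausted, and the phase ends. A phase with $\eta=0$ ends the history. Thus there are at most $m+n$ phases.

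Call a value a *level* if it is ever taken by a demand or by $\ell$. The start of a phase creates at most two levels. A transfer creates a level only if it exhausts its arc or belongs to a correction. So there are $O(m)$ levels. Each completed pass lowers $K$ to another level, and at most $n-2$ passes are cut short. Hence there are $O(m)$ passes, each taking $O(n)$ time. The lifts are covered by Lemma 8.

(c) When $K=0$, each $A(\theta)$ is a spanning arborescence, and no capacity has become negative. It remains to count the arborescences. The last phase has $\eta=0$ and uses one arborescence, whose $n-1$ arcs were not exhausted before. Any other phase without a correction uses one arborescence and exhausts an arc. Now consider a phase with $i\ge1$ corrections that exhausts $e$ arcs. It has at most $1+e+i$ interior levels, so it uses at most $2+e+i\le e+3i$ arborescences. The total is at most $1+(m-n+1)+3(n-2)<m+2n$. □

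Fix $M=\Theta(m)$ so that every move takes at most $M$ time. The *progress* of a sequence of moves is the time taken by its default moves divided by $M$, plus the gains of its inserted sets. By Lemmas 7 and 10,
$$\text{every history has progress } O(n\log n). \tag{2}$$

## 4 Delayed verification

Here we show how to reach a terminal configuration. We use two subroutines, whose proofs are given in Section 5.

For $L\in\mathcal L$, let $N_L$ be the part of $H$ on the children of $L$, together with a source $s$. There is an arc from $s$ to each child, whose capacity is the total capacity of the arcs that enter both $L$ and that child. Thus the capacity entering a set $X$ of children in $N_L$ is $\rho(X)$. All these networks together have size $O(m)$, and they can be built in $O(m)$ time by summing capacities upwards in $\mathcal L$. For a set $U$ of children, let $\|U\|$ be the number of children in $U$ plus the number of arcs of $N_L$ with head in $U$.

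**Lemma 11** *Let $t$ be a child of $L$, and let $h\ge1$.*

*(a) Let $U$ be a set of children with $t\in U$. In $O(\|U\|h\log n)$ time we can find a set $X'$ of children such that $\sigma(X')\le\sigma(X)$ for every set $X\subseteq U$ of at most $h$ children with $t\in X$.*

*(b) In $O(\|L\|h\log n)$ time we can find a set $X'$ of children such that $\sigma(X')\le\sigma(X)$ for every set $X$ of children that contains $t$ and misses at most $h$ children.*

**Lemma 12** *There is a randomized procedure $\mathrm{Test}(h)$ that takes $O(mh\log^4n)$ time on any configuration of a history, and either returns a witness or* passes*. If $\gamma\le h$, it passes with probability at most $n^{-b}$, where $b$ is any constant fixed in advance.*

### 4.1 The algorithm

Call a transfer *$h$-clean* if $\gamma\ge h$ immediately after it. For a correction, this refers to the configuration before the insertion. Every transfer is $1$-clean.

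The procedure below takes a power of two $h$ and tries to extend the current history. Let $C_0$ be the configuration at which it is called. It either returns an extension, or restores $C_0$ and returns a witness for $C_0$.

**Advance$(h)$**

**Step 0.** If $h=1$, make default moves until they have taken time $M$, or the configuration is terminal, or we are stuck. If $h>1$, call Advance$(h/2)$ twice, omitting the second call if the first returns a witness or reaches a terminal configuration. Let $C_0,\dots,C_\tau$ be the configurations of the resulting extension. If we were stuck, or if a call returned a witness, we hold a witness for $C_\tau$.

**Step 1.** If we hold no witness, run Test$(2h)$ on $C_\tau$. If it passes, return the extension.

**Step 2.** We now hold a witness for $C_\tau$. By binary search with Test$(2h)$, find an index $j$ and a witness $X$ for $C_j$ such that either $j=0$ or $C_{j-1}$ has passed the test.

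**Step 3.** Suppose that $j\ge1$ and that the move leading to $C_j$ is a transfer along an arc $a$. Let $L$ be the smallest member of $\mathcal L$ containing both ends of $a$, and let $t$ be the child of $L$ containing the head of $a$. In $C_j$, apply both parts of Lemma 11 with parameter $2h+1$ and $U=L$. Replace $X$ by the set of least slack among $X$ and the two sets obtained.

**Step 4.** Let $i\le j$ be the first index such that $X$ is violated in $C_i$. If $i=0$, restore $C_0$ and return $X$. Otherwise the move leading to $C_i$ is a transfer that is wasteful for $X$. Go back to $C_{i-1}$, transfer only the amount $\sigma(X)$ along the same arc, and insert $X$. Return this extension.

After Step 3 the set $X$ is still a witness for $C_j$. It is therefore a block set in $C_0,\dots,C_j$, and it does not contain $r$. By Lemmas 5 and 10(a), Step 4 makes a valid correction. Thus the procedure always maintains a history, even if a test passes wrongly.

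### 4.2 Analysis of the algorithm

**Lemma 13** *Advance$(h)$ takes $O(mh\log^6n)$ time for $h\le n^{O(1)}$. Suppose that no test passes wrongly and that an extension is returned. Then all its transfers are $2h$-clean, and it has progress at least $h$ or ends in a terminal configuration.*

*Proof.* We use induction on $h$. All transfers made in Step 0 are $h$-clean. If Step 0 ends without a witness, its extension is terminal or has progress at least $h$. If the test in Step 1 passes, then $\gamma>2h$ in $C_\tau$, and hence in all earlier configurations. This settles the case of Step 1.

Suppose that the extension is returned in Step 4. The set $X$ is a witness for $C_i$, and the transfer leading to $C_i$ is $h$-clean. So $X$ has gain at least $h$ in $C_i$. This is also its gain when it is inserted, and so the progress is at least $h$.

Since $C_{j-1}$ passed the test, we have $\gamma>2h$ in $C_0,\dots,C_{j-1}$. It remains to examine the configuration $C'$ reached by the reduced transfer. If $i<j$, then $C'$ has the same family $\mathcal L$ as $C_i$, and no slack in $C'$ is smaller than in $C_i$. Hence $\gamma>2h$ in $C'$.

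Let $i=j$, and let $Y$ be a block set with $g(Y)\le2h$. It is not violated in $C_{j-1}$. If $a$ is not wasteful for $Y$, then $Y$ is not violated in $C'$ either. Suppose that $a$ is wasteful for $Y$. Since $a$ is wasteful for no member of $\mathcal L$, the set $Y$ lies in the block of $L$ and contains $t$. By Step 3 we have $\sigma(Y)\ge\sigma(X)$ in $C_j$. Reducing the transfer raises both slacks by the same amount, so $\sigma(Y)\ge\sigma(X)=0$ in $C'$. Thus the reduced transfer is $2h$-clean.

Now we bound the time. By induction, the moves in the extension of Step 0 take $O(mh)$ time. We keep a log of the changes to memory, so any $C_j$ can be restored in $O(mh)$ time. The index $i$ is found by binary search, because the slack of $X$ is monotone. Steps 1–4 are dominated by $O(\log n)$ calls to Test$(2h)$. The time therefore satisfies
$$T(h)\le 2T(h/2)+O(mh\log^5n),$$
with $T(1)=O(m\log^5n)$. This gives the bound, whatever the outcomes of the tests. □

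*Proof of Theorem 1.* Call Advance$(h)$ on the initial configuration, where $h=O(n\log n)$ is a power of two larger than the bound in (2). This takes $O(mn\log^7n)$ time and makes $O(n\log^2n)$ tests. For a suitable constant $b$, with probability at least $1/2$ no test passes wrongly.

The initial configuration has no witness, so an extension is returned. It cannot have progress $h$. So if no test passes wrongly, it ends in a terminal configuration by Lemma 13. If it does not end in one, we start again.

Lemma 10(c) gives the packing. It can be listed in $O(mn)$ time by sweeping through the levels, and it is maximum by Theorem 3.

Capacities, demands and weights are obtained from the input by additions and subtractions, and they stay between $0$ and the total capacity. This proves the integrality claim. It also bounds their size for rational input, and the same applies to the flows in Section 5.1. The numbers in Section 5.3 are scaled capacities, products of polynomially many factors built from them, and sums and differences of the resulting arc lengths. So they also have polynomial size. □

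**Proposition 14** *For $2n\le m\le\binom n2$ there is an instance with rational capacities in which every maximum packing has at least $m-n+2$ arborescences.*

*Proof.* Take an acyclic digraph in which every vertex other than $r$ has an entering arc. Any choice of one entering arc per vertex is an arborescence. The convex hull of the arborescences is thus a product of simplices, of dimension $m-n+1$. Choose a rational point $u$ in it that is not in the affine hull of any $m-n+1$ of its vertices. A maximum packing has value $1$ and saturates every arc, so it expresses $u$ as a convex combination of vertices. □

## 5 Finding violated sets

### 5.1 Preflows with bounded labels

Consider a network with at most $n+1$ nodes, in which $\rho$ again denotes entering capacity. Some nodes form the set $W$ of *live* nodes, and the others are *dead*. A set $T\subseteq W$ consists of *sinks*. We allow two requests: to *kill* a node of $W\setminus T$, and to *release* a node from $T$, in which case it stays live. At the start and after each request, the algorithm *settles*. In doing so it may kill further nodes, but never a sink.

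Let $m_0$ be the number of initially live nodes plus the number of arcs with head at such a node.

**Lemma 15** *Given $h\ge1$, any sequence of requests can be served in $O(m_0h\log n)$ total time so that the following holds. Let $\emptyset\ne T_0\subseteq Z$, where initially $T_0\subseteq T$ and $Z\subseteq W$. Suppose that $|Z|\le h$ and*
$$\rho(Y)>\rho(Z)\quad\text{whenever } T_0\subseteq Y\subsetneq Z. \tag{3}$$
*As long as no request kills a node of $Z$ or releases a node of $T_0$, we have $Z\subseteq W$. If moreover $T\subseteq Z$ and the algorithm has settled, then $\rho(W)\le\rho(Z)$.*

*Proof.* We use the push–relabel method [13]. Nodes are turned into sources as in [14], and labels are kept between requests as in [12].

We maintain a flow $f$ within the capacities. Arcs from dead to live nodes are saturated, arcs from live to dead nodes carry nothing, and every live node has nonnegative excess. Live nodes have labels, initially zero, that drop by at most one along each residual arc between live nodes. Sinks keep label zero.

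To kill a node, we saturate its arcs to live nodes and cancel the flow on its arcs from live nodes. This only raises the excesses of live nodes. To settle, we push and relabel among the live nodes until only sinks have excess. A node is killed when relabeling would give it a label of $h$ or more.

Labels never decrease and stay below $h$, so there are $O(m_0h)$ arc scans and saturating pushes. The dynamic tree implementation of [13] spends $O(\log n)$ amortized time on each of these events, and on each occasion when a node becomes active for an outside reason. A kill causes at most one such occasion and one tree cut per incident arc, and a release causes at most one such occasion. This gives the time bound.

We claim that while $Z\subseteq W$, every node of $Z$ has a residual path to $T_0$ inside $Z$. Let $Y\supseteq T_0$ be the set of nodes of $Z$ that have one, and suppose that $P=Z\setminus Y$ is not empty. The arcs from $P$ to $Y$ are saturated, and the arcs from $Y$ to $P$ carry no flow. Write $u(P,Y)$ for the capacity of the arcs from $P$ to $Y$, and $\bar Z$ for the complement of $Z$. The excess of $P$ is nonnegative, so $u(P,Y)\le u(\bar Z,P)$. Hence
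$$\rho(Y)=\rho(Z)-u(\bar Z,P)+u(P,Y)\le\rho(Z),$$
which contradicts (3). This proves the claim.

The paths in the claim have at most $h-1$ arcs. So relabeling never gives a node of $Z$ a label above $h-1$, and $Z$ stays live.

Finally, when the algorithm has settled, $\rho(W)$ equals the total excess of $W$, and this is the excess of $T$. If $T\subseteq Z\subseteq W$, it is at most the excess of $Z$, which is at most $\rho(Z)$. □

The value $\rho(W)$ can be updated at each kill within the same time bound. Any earlier set $W$ can be recovered from the order of the kills.

### 5.2 Proof of Lemma 11

The demand of a child is its value of $d_{\min}$.

(a) Apply Lemma 15 to $N_L$ with $W=U$ and $T=\{t\}$. After each settling, record $\sigma(W)$ and take a live node of least demand. Stop if this node is $t$, and kill it otherwise. Return the recorded set of least slack.

Let $X$ be as in the statement. Among the sets $Z$ with $t\in Z\subseteq X$ that minimize $\rho(Z)$, choose an inclusionwise minimal one. It satisfies (3) with $T_0=\{t\}$. Consider the first time that the node taken belongs to $Z$. At that time $Z\subseteq W$ and $\rho(W)\le\rho(Z)\le\rho(X)$. Also $d_{\min}(W)=d_{\min}(Z)\ge d_{\min}(X)$. Thus $\sigma(W)\le\sigma(X)$.

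(b) Reverse all arcs of $N_L$. For a set $X$ of children, the capacity entering its complement in the reversed network is $\rho(X)$. Here the complement includes $s$.

Order the children as $Y_1,Y_2,\dots$ by nondecreasing demand. Let $t=Y_e$ and $j_0=\min\{h,e-1\}$. Apply Lemma 15 with parameter $h+1$, with $t$ as the only dead node, and with $T=\{s,Y_1,\dots,Y_{j_0}\}$. Release $Y_{j_0},\dots,Y_1$ in this order. Let $X_j$ be the set of dead nodes after settling with $T=\{s,Y_1,\dots,Y_j\}$. It avoids $Y_1,\dots,Y_j$, so
$$\sigma(X_j)\le\rho(X_j)-d_{\min}(Y_{j+1}).$$
Return the set $X_j$, $0\le j\le j_0$, for which the right-hand side is least.

Let $X$ be as in the statement, and let $Y_{j+1}$ be its first child. Then $j\le j_0$. Put $T_0=\{s,Y_1,\dots,Y_j\}$. Among the sets that contain $T_0$ and are disjoint from $X$, let $Z$ be an inclusionwise minimal one of least entering capacity in the reversed network. It has at most $h+1$ nodes and satisfies (3). Lemma 15 gives $\rho(X_j)\le\rho(X)$. Since $d_{\min}(X)=d_{\min}(Y_{j+1})$, the result follows. □

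### 5.3 Proof of Lemma 12

A terminal configuration has no witness, so assume $K>0$. We describe a *trial* for a block $L$. It takes $O(\|L\|h\log^3n)$ time, and if the block has a witness $X$ with $g(X)\le h$, it finds some witness with probability at least $1/3$. Running $O(\log n)$ trials in every block proves the lemma.

The trial first chooses a child $t$ uniformly at random and applies Lemma 11(b). If $n_{\rm in}(X)>h+1$, then $n_{\rm out}(X)\le h<n_{\rm in}(X)$. In that case $t$ lies in $X$ with probability at least $1/2$, and a witness is found.

So assume that $n_{\rm in}(X)\le h+1$. The rest of the trial adapts the method of [4]. It is carried out for each $\kappa\in\{1.1^i\ell:0\le i\le7\}$. By Lemma 10(a), one of these values satisfies $\kappa\le d_{\min}(X)<1.1\kappa$, and we analyze that one. Merge into $s$ all children of demand less than $\kappa$. Then $X$ survives and $\rho(X)<1.1\kappa$. Moreover, every nonempty set $Y$ of surviving children with $\rho(Y)<\kappa$ is a witness. Below, $|Y|$ is the number of children in $Y$.

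**Sampling.** Put
$$\varepsilon=1/20,\qquad\beta=\lceil 20\ln(101n)\rceil,\qquad Q=20\beta(h+1).$$
For each arc let $x(a)=Qu(a)/\kappa$. If $x(a)\ge1$, give the arc capacity $u'(a)=x(a)$. Otherwise keep it with capacity $u'(a)=1$ with probability $x(a)$, and delete it with the remaining probability. These choices are independent. Add an arc of capacity $\beta$ from $s$ to each child. Let $\rho'$ denote entering capacity in the sampled network. Then
$$\mathbb E\,\rho'(X)=Q\rho(X)/\kappa+\beta|X|\le1.15\,Q. \tag{4}$$

If $\xi$ is a sum of independent $0$–$1$ variables with mean $\nu$, then $\mathbb E\,e^{-\varepsilon\xi}\le e^{-\varepsilon(1-\varepsilon)\nu}$. Hence $\Pr[\xi\le(1-\varepsilon)\nu-\lambda]\le e^{-\varepsilon\lambda}$. Apply this to the randomly sampled arcs entering a set $Y$, with $\lambda=\beta|Y|$. Since $\sum_{j\ge1}n^je^{-\varepsilon\beta j}\le1/100$, with probability at least $99/100$ we have
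$$\rho'(Y)\ge(1-\varepsilon)Q\rho(Y)/\kappa\quad\text{for all nonempty sets } Y \text{ of surviving children}. \tag{5}$$

**An approximate packing.** Start with $y(a)=1$ on the arcs of the sampled network, of which there are at most $m+2n$. Perform $R=\lceil Q\varepsilon^{-2}\ln(m+2n)\rceil$ rounds of the following.

- Apply Theorem 4 with root $s$ and lengths $y(a)/u'(a)$, obtaining $B$ and the numbers $z_Y$.
- Compute $\rho(Y)$ for all members $Y$ of the laminar family, using lowest common ancestors. If one of them has $\rho(Y)<\kappa$, return it.
- Multiply $y(a)$ by $1+\varepsilon/u'(a)$ for each $a\in B$.

This takes $O(R\|L\|\log n)=O(\|L\|h\log^3n)$ time.

Suppose that (5) holds and that no set is returned. In each round,
$$\sum_a y(a)\ \ge\ \sum_Y z_Y\rho'(Y)\ \ge\ (1-\varepsilon)Q\cdot\mathrm{length}(B).$$
The round increases $\sum_a y(a)$ by $\varepsilon\cdot\mathrm{length}(B)$, hence by a factor of at most $1+\varepsilon/((1-\varepsilon)Q)$. Let an arc $a$ be used in $R_a$ rounds. Since $u'(a)\ge1$, at the end
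$$(1+\varepsilon)^{R_a/u'(a)}\le y(a)\le(m+2n)\exp\Big(\frac{\varepsilon R}{(1-\varepsilon)Q}\Big).$$
Therefore
$$\frac{R_a}{R}\le\frac{u'(a)}{Q}\cdot\frac{\varepsilon^2+\varepsilon/(1-\varepsilon)}{\ln(1+\varepsilon)}\le1.13\,\frac{u'(a)}{Q}. \tag{6}$$

Choose one of the $R$ arborescences $B$ uniformly at random. Let $\mathcal E$ be the event that (5) holds and no set is returned. Let $J$ be the number of arcs of $B$ entering $X$ if $\mathcal E$ occurs, and $J=0$ otherwise. By (4) and (6), $\mathbb E J\le1.13\cdot1.15<1.3$, so $\Pr[J\ge2]<0.65$. Thus with probability at least $1-0.65-0.01>1/3$, either a witness has been returned or exactly one arc of $B$ enters $X$.

**Locating the witness.** In the latter case $X$ is connected in the undirected forest $B-s$. In each component $U$ of this forest, take a node $t$ whose removal leaves components of at most half the size. Apply Lemma 11(a) to $t$ and $U$ with parameter $h+1$, using the true capacities. Then remove $t$ and continue with the resulting components.

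Since $X$ is connected, it stays inside one component until one of its nodes is chosen as $t$. At that moment Lemma 11(a) returns a violated set of children, which is a witness. There are $O(\log n)$ levels of recursion, and the components at each level are disjoint. So this stage takes $O(\|L\|h\log^2n)$ time. □

## 6 The security games

Here $c(a)$ and $p(a)$ are the costs and detection probabilities of Section 1. Following [1], put $p'(a)=1/p(a)$, $q(a)=c(a)/p(a)$ and $u_\mu=\mu p'+q$. A mixed strategy of the defender holds the attacker to $\mu$ exactly when it uses each arc $a$ with probability at most $u_\mu(a)$. Let $\mu_0=-\min_a c(a)$, which is the least $\mu$ with $u_\mu\ge0$. By Theorem 3, the payoff $\hat\mu$ is the least $\mu\ge\mu_0$ for which every rooted cut has $u_\mu$-capacity at least $1$.

### 6.1 Computing the payoff

The results in this subsection follow from known analyses of Newton's method. Start from $\mu_0$. Given $\mu_i$, find a minimum rooted cut $\delta^-(X_i)$ for $u_{\mu_i}$ by [14], and put
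$$f_i=1-u_{\mu_i}(\delta^-(X_i)),\qquad b_i=p'(\delta^-(X_i)).$$
If $f_i\le0$, then $\hat\mu=\mu_i$. Otherwise set $\mu_{i+1}=\mu_i+f_i/b_i$.

Radzik's inequality [18] states that $f_{i+1}/f_i+b_{i+1}/b_i\le1$. So the product $f_ib_i$ drops by a factor of at least four in each iteration. Under the hypothesis on $U$ in Theorem 2, each $\mu_i$ is a fraction with denominator at most $mU$. Hence a positive $f_i$ lies between $1/(mU^2)$ and $1$, while $1/U\le b_i\le mU$. There are therefore $O(\log(mU))$ iterations, of $O(mn\log n)$ time each.

For arbitrary real data we use the look-ahead variant of Dadush, Koh, Natura and Végh [5]. It optimizes a ratio of two linear functions with positive denominator, over a set of $0$–$1$ vectors of dimension $m+1$, in $O(m\log m)$ iterations. Here the vectors are the incidence vectors of the rooted cuts, with an extra coordinate equal to $1$. Started at $\mu_0$, the method only evaluates values $\mu\ge\mu_0$, so each iteration consists of at most two minimum cut computations with nonnegative capacities. This takes $O(m^2n\log^2n)$ time.

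### 6.2 Computing both strategies

Apply Theorem 1 to the capacities $u_{\hat\mu}$. The packing has value $k\ge1$. Dividing its weights by $k$ gives a strategy for the defender that holds the attacker to $\hat\mu$.

If $\hat\mu=\mu_0$, the attacker secures $\hat\mu$ by choosing a cheapest arc. Otherwise a minimum rooted cut $\delta^-(X)$ has capacity exactly $1$. The attacker then chooses each $a\in\delta^-(X)$ with probability $p'(a)/p'(\delta^-(X))$, as in [1]. Every arborescence enters $X$, so the attacker receives at least
$$\frac{1-q(\delta^-(X))}{p'(\delta^-(X))}=\hat\mu .$$
Together with Section 6.1, this proves Theorem 2. □

### 6.3 The graphic case

**Corollary 16** *Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. A real point $x$ of its spanning tree polytope can be written as a convex combination of at most $2m+2n$ spanning trees in $O(mn\log^7n)$ expected time.*

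*Proof.* Fix a root $r$. For each edge $\{v,w\}$, split its value into $u(v,w)+u(w,v)$, so that the entering capacity is $0$ at $r$ and $1$ at every other vertex. Such a split exists, because $x$ is a convex combination of trees and each tree can be oriented away from $r$. It can be found by starting from any split and correcting the entering capacities with one maximum flow in $G$. This takes $O(mn\log n)$ time [13].

For nonempty $X\subseteq V-r$, let $E(X)$ be the set of edges inside $X$. Then $\rho(X)=|X|-x(E(X))\ge1$. So Theorem 1 gives a packing of value $1$, and this packing saturates every arc. Forgetting the orientations gives the required combination. □

In the game on spanning trees, the defender's strategy is a decomposition of a point of the spanning tree polytope that lies below $u_{\hat\mu}$. Such a point is a base of the graphic polymatroid restricted to these capacities, and Gabow [9] finds one in $O(n^2m\log(n^2/m))$ time. In [1] the strategy is obtained from the packing algorithms of [2] or [11], the latter taking $O(n^3m\log(n^2/m))$ time. With Corollary 16, this stage takes $O(n^2m\log(n^2/m)+mn\log^7n)$ expected time.

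Two questions remain open. One is whether Lemma 12, the only randomized step, can be made deterministic. The other is whether the payoff of the Arborescence Game can be computed in $\tilde O(mn)$ time for arbitrary real data.

## Appendix: Proof of Lemma 8

The structure is a version of Łącki's hierarchy of strongly connected components [15], extended to allow insertions.

We keep a rooted tree whose vertices are the nodes of $H$ and an extra root $\top$. This tree is unrelated to $\mathcal L$. Let $P(x)$ be the set of nodes in the subtree of $x$. The *parts* of $x$ are the sets $P(y)$, where $y$ is directly below $x$. If $x\ne\top$, we also call $\{x\}$ the *center* of $x$.

An arc of $H$ is *owned* by the lowest common ancestor of its ends. The arcs owned by $x$ form a digraph $H_x$ on the parts and the center of $x$. Each arc stores its owner and its two ends in that digraph. Each part stores the lists of arcs that enter it and leave it there. We maintain the following invariant:
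$$\text{for every } x,\ \text{the parts of } x \text{ induce an acyclic subgraph of } H_x. \tag{7}$$
Initially the tree is a path, so (7) holds. Deleting an arc preserves (7) and takes $O(1)$ time.

**Lifts.** A part $P(y)$ of $x\ne\top$ is *loose* if it has no entering arc or no leaving arc in $H_x$. We keep a list of the loose parts, and a lift is pending when this list is not empty. The lift moves $y$, with its subtree, directly below the parent $x'$ of $x$.

In $H_{x'}$, the old part $P(x)$ splits in two. All arcs between the two pieces go in the same direction, so (7) is preserved. Only arcs with an end in $P(y)$ are affected. Those owned by $x$ pass to $x'$, and those owned by $x'$ have that end changed to the part $P(y)$. So the lift takes time proportional to
$$\sum_{v\in P(y)}(1+\deg v)=O(m).$$

**Insertions.** When a block set $X$ is inserted, it becomes a new node $z$. Each arc between a child inside $X$ and a child outside $X$ has its end in $X$ replaced by $z$. We place $z$ directly below $\top$, and everything that was directly below $\top$ goes directly below $z$. The parts of $z$ are the old parts of $\top$, and all modified arcs are incident with the center of $z$. So (7) holds. This takes $O(m)$ time, and it does not increase the degree of any old node.

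**Total time.** Consider the potential
$$\sum_v(1+\deg v)\,\mathrm{depth}(v).$$
It is $O(mn)$ initially. A deletion does not increase it, and each of the at most $n-2$ insertions increases it by $O(m)$. A lift decreases it by $\sum_{v\in P(y)}(1+\deg v)$. Hence all lifts together take $O(mn)$ time.

**The subgraph $F$.** Suppose that no part is loose. For each part of each $x$, including $x=\top$, put in $F$ one entering arc and one leaving arc of $H_x$, when they exist. This takes $O(n)$ time.

For $x\ne\top$, the set $P(x)$ is strongly connected in $F$. Indeed, its parts are strongly connected by induction. By (7), following the chosen arcs from any part, forwards or backwards, leads to the center.

Now let $Z$ be a nonempty set of nodes that no arc of $F$ enters. Then $Z$ is a union of parts of $\top$. Start from one of them and follow the chosen entering arcs backwards. We stay inside $Z$, and by (7) we stop at a part that no arc of $H$ enters. This part is the required subset. □
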